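# Lower Bounds for Vertically Stable Causal Discovery from Partial Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal search is *vertically stable* if raising its sparsity penalty only deletes edges. Sanchez-Romero et al. (2018) leave open whether their FASK algorithm has this property. We show that it does not, and we bound the cost of repairing its covariance-based adjacency step.

Consider any deterministic, vertically stable search that is consistent for faithful acyclic linear networks. If it sees the data only through signed partial correlation tests at its threshold, then at any fixed threshold it needs $2^p/\mathrm{poly}(p)$ tests to recover a $p$-variable network with a single edge. Exhaustive search is therefore optimal up to a polynomial factor. If consistency is required only for excitatory networks, $\binom p2$ tests suffice for that task. Admitting one inhibitory edge raises the requirement to at least $(3/2)^{p-o(p)}$.

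Unless NP = RP, access to the whole covariance matrix does not give an efficient repair either. No such search can then always return, in polynomial time, the one pair whose partial correlations all exceed 0.99 when all others are below 0.01 in magnitude. The lower bounds hold even if a nonempty output need only keep one of its edges when the penalty is lowered.

## 1 Introduction and Background

Causal searches over tens of thousands of voxels are made feasible by a high sparsity penalty. The resulting graph omits weak connections, and one hopes that it is a subgraph of what a lower penalty would have given. Sanchez-Romero et al. (2018) call this property vertical stability. They note that it held approximately in whole-cortex runs of FGES (Ramsey et al., 2017), and they call for it to be tested for FASK, which they propose for problems with about 51,000 variables.

FASK takes its adjacencies from FAS-stable, the adjacency search of PC-stable (Colombo & Maathuis, 2014), and orients them by skewness. FAS-stable is consistent, and it is fast when few pairs survive its first tests. The SGS search (Spirtes et al., 2000) is consistent and vertically stable, but tries every conditioning set. Huang & Zhou (2021) obtain nested graphs by running a search once at the most liberal threshold and then pruning, which gives up the speed that a high penalty was meant to buy. The question is whether one search can have all three virtues.

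Existing lower bounds do not answer it. The number of independence tests needed to learn a graph can be exponential in its in-degree (Mokhtarian et al., 2020). It lies between $2^{\Omega(s)}$ and $p^{O(s)}$, where $s$ is the size of the largest undirected clique of the essential graph (Zhang et al., 2024; Franquesa Monés et al., 2026). For a graph with one edge these bounds are polynomial. We borrow from that work the device of placing a separating set where the search has not looked.

Chickering et al. (2004) prove that large-sample structure learning is NP-hard, using distributions that need not be faithful to an acyclic graph on the measured variables. Uhler et al. (2013) show that nearly vanishing partial correlations are common. On the control of errors, Strobl et al. (2019) bound edge $p$-values assuming no Type II errors. The algorithm of Jahn et al. (2026) has an error guarantee without faithfulness when it is allowed to perform all tests.

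In this paper we show that vertical stability makes even the one-edge network exponentially expensive for a consistent search based on partial correlation tests. The possibility of a single inhibitory connection is enough to cause this. We then prove a computational lower bound for searches that may use the covariance matrix in any way. Proofs are in Supplementary Materials A and B.

## 2 Methods: Models and Search Procedures

### 2.1 Networks and Tests

A *network* is a linear model $\mathbf X=\mathbf B\mathbf X+\mathbf E$ on $p$ measured variables, with independent errors of positive variance. An edge is *excitatory* if its coefficient is positive and *inhibitory* if it is negative. Write $\Sigma$ for the covariance matrix and $\rho(X,Y\mid S)$ for a partial correlation.

An acyclic network is *faithful* if its only vanishing partial correlations are those implied by d-separation. For each acyclic graph, the unfaithful choices of coefficients and error variances have Lebesgue measure zero (Spirtes et al., 2000).

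A *test at threshold* $\tau\in(0,1)$ has verdict $+$ if $\rho>\tau$, verdict $-$ if $\rho<-\tau$, and verdict $0$ otherwise. The BIC test in FASK, with sample size $n$ and penalty $c$, accepts independence when $n\ln(1-\rho^2)+c\ln n\ge0$. It therefore uses the threshold
$$\tau=\sqrt{1-n^{-c/n}},$$
which increases with $c$. For $n=5000$, penalties 1 and 2 give $\tau\approx0.0413$ and $\tau\approx0.0583$.

### 2.2 Requirements on a Search

A *search* is a deterministic procedure that assigns an undirected graph $\mathcal A(\Sigma,\tau)$ to each positive definite matrix and each threshold.

**Definition 1.** A search is

- *consistent* if, for every faithful acyclic network, it returns the true skeleton at all sufficiently small thresholds;
- *vertically stable* if $\mathcal A(\Sigma,\tau)\subseteq\mathcal A(\Sigma,\tau')$ whenever $\tau'<\tau$;
- *overlapping* if every nonempty $\mathcal A(\Sigma,\tau)$ shares an edge with $\mathcal A(\Sigma,\tau')$ for each $\tau'<\tau$;
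- *test-based* if, at threshold $\tau$, it learns about $\Sigma$ only through adaptively chosen tests at threshold $\tau$.

Vertical stability implies overlap, as does any approximate version that retains a positive fraction of the edges. Our lower bounds assume only overlap. They require consistency only for acyclic networks, so they also cover searches that handle feedback in addition.

**Definition 2.** $\Sigma$ is a *lone pair* at $\tau$ if every test of $X,Y$ has verdict $+$ and every test of any other pair has verdict $0$.

The simplest example is the network whose only edge is $X\to Y$, with correlation above $\tau$. On any lone pair FAS-stable returns the single edge $X-Y$ after $O(p^2)$ tests.

## 3 Results

### 3.1 FASK Is Not Vertically Stable

Let 26 independent variables $Z_i$ each feed both $X$ and $Y$ with coefficient $b=0.05$. Let all errors be identically distributed with unit variance. Run FAS-stable on the population covariance matrix with $n=5000$ and no depth limit.

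If $S$ contains all but $j$ of the $Z$ variables and omits $Z_i$, then
$$\rho(X,Z_i\mid S)=\frac{b}{\sqrt{1+jb^2}},\qquad \rho(X,Z_i\mid S,Y)=\frac{b}{\sqrt{(1+2jb^2)(1+(j-1)b^2)}}.$$
These values all lie between 0.045 and 0.05, while $\rho(X,Y)=0.065/1.065>0.061$.

With penalty 1 no true edge is ever removed, so the output is exactly the 52 true edges. With penalty 2 all 52 are removed at depth zero. Nothing is left to condition on, and the output is the false edge $X-Y$. The two outputs are disjoint.

FASK also has a heuristic for adding adjacencies. It does not add $X-Y$ at penalty 1, because its population statistic for that pair is zero by symmetry.

### 3.2 The Number of Tests

Write $\binom m{\le r}=\sum_{j\le r}\binom mj$.

**Theorem 1.** *Let $p\ge3$, $0<\tau<1$ and $r=\lfloor2+2/\tau\rfloor$. Suppose a test-based, consistent, overlapping search returns the single edge $X-Y$ on a lone pair at $\tau$. Then on that input it performs at least*
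$$2^{p-2}\Big/\binom{p-2}{\le r}$$
*tests.*

SGS meets the hypotheses with at most $\binom p2 2^{p-2}$ tests. For fixed $\tau$ the bound is therefore tight up to a polynomial factor. At $\tau=0.0583$ we have $r=36$, and for $p=51{,}000$ the bound exceeds $2^{50{,}000}$.

The networks used in the proof have no triangles. Each can be learned with polynomially many exact tests by the algorithm of Franquesa Monés et al. (2026). The exponential cost comes from requiring agreement between thresholds.

### 3.3 Sensitivity to Inhibition

One might require consistency only for networks with little inhibition. This avoids the exponential cost only if inhibition is excluded altogether.

**Theorem 2.** *Fix $0<\tau<1$.*

*(a) There is a test-based, vertically stable search that is consistent for networks with no inhibitory edge and returns the single edge on every lone pair after $\binom p2$ tests.*

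*(b) Suppose a test-based, overlapping search is consistent for networks with at most one inhibitory edge. If it returns the single edge on a lone pair at $\tau$, it performs at least $(3/2)^{p-o(p)}$ tests on that input.*

The search in (a) may be slow on inputs other than lone pairs.

### 3.4 Sensitivity to the Distance Between Penalties

Consistency concerns very small thresholds. FAS-stable has a stronger guarantee: it returns the true skeleton of an acyclic network whenever no test of an adjacent pair has verdict $0$. Call a search with this guarantee *correct at* the threshold in question. For such searches the obstruction appears between arbitrarily close thresholds.

**Theorem 3.** *For every $\eta>0$ and all large $p$ there are thresholds $\tau'$ and $\tau=(1+\eta)\tau'$, of order $p^{-1/2}$, with the following property. Suppose a test-based search is correct at $\tau'$, and that each of its nonempty outputs at $\tau$ shares an edge with its output at $\tau'$. If it returns the single edge on a lone pair at $\tau$, it performs at least $2^{p-O(\sqrt p\log p)}$ tests on that input. The constants depend only on $\eta$.*

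### 3.5 Searches That Use the Whole Covariance Matrix

Score-based searches use the magnitudes of partial correlations, and other procedures might use spectra or convex programs. The next result places no restriction on how $\Sigma$ is used.

Call $\Sigma$ a *$\delta$-clear pair* if $\rho(X,Y\mid S)>1-\delta$ for every $S$, and every partial correlation of any other pair is below $\delta$ in magnitude.

**Theorem 4.** *Fix rationals $0<\delta<\tau<1-\delta$. Suppose a consistent, overlapping search, run at threshold $\tau$, returns the single edge $X-Y$ in polynomial time on every rational $\delta$-clear pair. Then NP = RP.*

No time bound is assumed on other inputs or at other thresholds. The same construction limits the control of false edges from finite samples, with no second penalty involved.

**Corollary 1.** *Unless NP = RP, no randomized polynomial-time test using polynomially many i.i.d. samples has both of these properties:*

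1. *Under every faithful acyclic Gaussian network in which $X$ and $Y$ are not adjacent, it declares them adjacent with probability at most $1/3$.*
2. *Under every Gaussian $0.01$-clear pair, it declares them adjacent with probability at least $2/3$.*

*Without the time bound, $O(p)$ samples suffice.*

## 4 Discussion

Vertical stability and consistency together imply that an edge reported at a high penalty is real. To guarantee this, a search must rule out every way in which many weak connections could combine to imitate a strong one. In an excitatory network a positive verdict given all other variables does so. Once an inhibitory connection is possible, exponentially many tests are needed.

These are worst-case results, and they do not contradict the approximate nesting observed on cortical data. They show that such nesting has to be explained by properties of the data.

Two routes to a guarantee remain open. First, our networks contain variables of high degree. If an in-degree bound $d$ is known for an acyclic network, testing all conditioning sets of size at most $d$ is consistent and vertically stable, at a cost of $O(p^{d+2})$ tests. Second, Theorems 1–4 concern covariances. They do not exclude a search that uses non-Gaussianity to certify its adjacencies, where FASK uses it mainly to orient them.

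The lower threshold in the proof of Theorem 4 can be extremely small. We have not proved an analogue of Theorem 3 for searches that read the whole matrix.

## References

Chickering, D. M., Heckerman, D., & Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research, 5*, 1287–1330.

Colombo, D., & Maathuis, M. H. (2014). Order-independent constraint-based causal structure learning. *Journal of Machine Learning Research, 15*, 3741–3782.

Deka, D., Talukdar, S., Chertkov, M., & Salapaka, M. V. (2020). Graphical models in meshed distribution grids: Topology estimation, change detection and limitations. *IEEE Transactions on Smart Grid, 11*.

Franquesa Monés, M., Zhang, J., & Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

Huang, J., & Zhou, Q. (2021). Partitioned hybrid learning of Bayesian network structures. arXiv:2103.12188.

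Jahn, E., Chandrasekaran, V., Eberhardt, F., & Schulman, L. (2026). Causal discovery with false positive error control. arXiv:2611.25376.

MIT Hardness Group, Brunner, J., Chung, L., Demaine, E. D., Diomidova, J., Hendrickson, D., & Tockman, A. (2024). ASP-completeness of Hamiltonicity in grid graphs, with applications to loop puzzles. arXiv:2405.08377.

Mokhtarian, E., Akbari, S., Ghassami, A., & Kiyavash, N. (2020). A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992.

Ramsey, J., Glymour, M., Sanchez-Romero, R., & Glymour, C. (2017). A million variables and more. *International Journal of Data Science and Analytics, 3*, 121–129.

Sanchez-Romero, R., Ramsey, J. D., Zhang, K., Glymour, M. R. K., Huang, B., & Glymour, C. (2018). Causal discovery of feedback networks with functional magnetic resonance imaging. bioRxiv preprint.

Spirtes, P., Glymour, C., & Scheines, R. (2000). *Causation, prediction, and search*. MIT Press.

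Strobl, E. V., Spirtes, P. L., & Visweswaran, S. (2019). Estimating and controlling the false discovery rate of the PC algorithm using edge-specific p-values. *ACM Transactions on Intelligent Systems and Technology, 10*.

Uhler, C., Raskutti, G., Bühlmann, P., & Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics, 41*, 436–463.

Valiant, L. G., & Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science, 47*, 85–93.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge University Press.

Zaslavsky, T. (1989). Biased graphs. I. Bias, balance, and gains. *Journal of Combinatorial Theory, Series B, 47*, 32–52.

Zhang, J., Shiragur, K., & Uhler, C. (2024). Membership testing in Markov equivalence classes via independence queries. *AISTATS*.

## Supplementary Material A

### A1 Preliminary Lemmas

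Partial correlations depend only on covariances, so we take all variables to be Gaussian. In every construction
$$X=U+V,\qquad Y=U-V.$$

**Lemma 1.** *$\operatorname{Cov}(X,Y\mid S)=\operatorname{Var}(U\mid S)-\operatorname{Var}(V\mid S)$. If $\operatorname{Var}(U\mid S)/\operatorname{Var}(V\mid S)>(1+\tau)/(1-\tau)$, then $\rho(X,Y\mid S)>\tau$.*

*Proof.* Let $a$ and $b$ be the conditional variances of $U$ and $V$, and $c$ their conditional covariance. Then $X$ and $Y$ have conditional covariance $a-b$ and conditional variances $a+b\pm2c$. For $a\ge b$ this gives $\rho\ge(a-b)/(a+b)$. ∎

Put $R^2(Z)=1-\operatorname{Var}(Z\mid\text{all other variables})/\operatorname{Var}(Z)$.

**Lemma 2.** *Every partial correlation involving $Z$ has square at most $R^2(Z)$.*

*Proof.* We have $\rho(Z,T\mid S)^2=1-\operatorname{Var}(Z\mid S,T)/\operatorname{Var}(Z\mid S)$, and conditioning cannot increase a variance. ∎

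**Lemma 3.** *Suppose a test-based, overlapping search returns the single edge on a lone pair at $\tau$. Take an acyclic network in which $X$ and $Y$ are not adjacent. Suppose that in this network every test performed on the lone pair has $\rho>\tau$ if it concerns $X,Y$, and $|\rho|<\tau$ otherwise. Then consistency fails for a faithful network with the same graph and edge signs.*

*Proof.* Perturb the parameters to make the network faithful, preserving the signs and the finitely many strict inequalities. At $\tau$ the search receives the same verdicts as on the lone pair, so it returns only $X-Y$. By overlap, this false edge is in the output at every lower threshold. ∎

### A2 Proof of Theorem 1

Let $m=p-2$. For $P\subseteq\{1,\dots,m\}$, take independent standard normals $U_0,V,\xi_1,\dots,\xi_m$ and set
$$Z_i=\xi_i\ \ (i\in P),\qquad U=U_0+t\sum_{i\in P}Z_i,\qquad Z_j=tV+\xi_j\ \ (j\notin P).$$
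The $Z_i$ with $i\in P$ are common parents of $X$ and $Y$, whose errors $U_0\pm V$ are independent. Since $V=(X-Y)/2$, the other $Z_j$ are common children. So this is an acyclic network in which $X$ and $Y$ are not adjacent.

Since $r+1>2(1+\tau)/\tau$, we can choose $t>0$ with
$$t^2<\frac{\tau^2}{1-\tau^2},\qquad (r+1)t^2>\frac{2\tau}{1-\tau}.$$

A parent has variance 1, and variance $1/(1+t^2)$ given all other variables. A child has variance $1+t^2$, and variance 1 given all other variables. In both cases $R^2=t^2/(1+t^2)<\tau^2$. By Lemma 2, every test of a pair other than $X,Y$ has $|\rho|<\tau$.

For a set $S$ of $Z$ variables,
$$\operatorname{Var}(U\mid S)=1+t^2|P\setminus S|,\qquad \operatorname{Var}(V\mid S)=\frac1{1+t^2|S\setminus P|}.\tag{1}$$
Their ratio is at least $1+t^2|S\triangle P|$. By Lemma 1, $\rho(X,Y\mid S)>\tau$ whenever $|S\triangle P|>r$.

By Lemma 3, each of the $2^m$ sets $P$ must therefore satisfy $|S\triangle P|\le r$ for some $S$ that the search uses to test $X,Y$ on the lone pair. One $S$ serves $\binom m{\le r}$ sets $P$, and the bound follows. ∎

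### A3 Proof of Theorem 2

**Part (a).** Test each pair given all other variables, and keep it if the verdict is $+$. Otherwise keep it only if no conditioning set, including the one just tried, gives verdict $0$.

Both reasons for keeping a pair persist when $\tau$ falls, so the search is vertically stable. On a lone pair, the first test settles each pair.

If the error variances are $\omega_l$, the entry of $\Sigma^{-1}$ for a nonadjacent pair $i,j$ is $\sum_l\mathbf B_{li}\mathbf B_{lj}/\omega_l$. Without inhibition this is nonnegative, so the first verdict is not $+$. (Deka et al., 2020, use this sign rule for power grids.) In an acyclic network the pair also has a separating set, so it is dropped. Under faithfulness, adjacent pairs have no verdict $0$ at small thresholds, so they are kept.

**Part (b).** Choose $0<\varepsilon<1$ with $1/(2\varepsilon^2)>(1+\tau)/(1-\tau)$. Put
$$\gamma=(\varepsilon\tau)^{-2},\qquad m=p-3,\qquad k=\lceil m^{2/3}\rceil,$$
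and define positive coefficients by
$$t_3^2=\frac\gamma k,\qquad t_2^2=\frac{4\gamma}k,\qquad t_1^2=\frac{4mt_2^2}{\tau^2k}.$$

Give each of $Z_1,\dots,Z_m$ a type 1, 2 or 3. The variables of types 1 and 2, together with $U_0,V,E$ and the $\xi_j$, are independent standard normals. For $l=1,2$, let $C_l$ be $t_l$ times the sum of the variables of type $l$. Set
$$U=U_0+C_1+C_2,\qquad W=V+\varepsilon(C_2+E),\qquad Z_j=t_3W+\xi_j\quad(\text{type }3).$$
The measured variables are $X,Y,W$ and the $Z_i$. The network is acyclic, and $X$ and $Y$ are not adjacent. Its only inhibitory edge is $Y\to W$, which arises from $V=(X-Y)/2$.

For the three types, $R^2(Z_i)$ is at most $t_1^2$, $2t_2^2$ and $t_3^2(2+mt_2^2)$ respectively. All three are $O(m^{-1/3})$. For large $m$, Lemma 2 gives $|\rho|<\tau$ for every pair that contains some $Z_i$.

It remains to consider pairs within $\{X,Y,W\}$. Let $S$ be the set of $Z$ variables conditioned on. Its members of types 1 and 2 leave $C_l$ with variance
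$$\alpha_l=t_l^2\,\#\{\text{type }l\text{ outside }S\}.$$
Its members of type 3 amount to observing $W$ with independent noise of precision
$$\beta=t_3^2\,\#\{\text{type 3 in }S\}.$$

Let $w=1+\varepsilon^2(\alpha_2+1)$ be the variance of $W$ given the members of $S$ of types 1 and 2. Let $w'\ge\varepsilon^2$ be its variance given also $X$ and $Y$. As in Lemma 2, a partial correlation of $W$ with $X$ or $Y$, given $S$ and possibly the third variable, satisfies
$$\rho^2\le1-\frac{\operatorname{Var}(W\mid S,X,Y)}{\operatorname{Var}(W\mid S)}=1-\frac{1/w+\beta}{1/w'+\beta}=\frac{1-w'/w}{1+\beta w'}.\tag{2}$$

*Case 1: $S$ contains at least $k$ variables of type 3.* Then $\beta\ge\gamma$, so (2) is at most $1/(1+\tau^{-2})<\tau^2$.

For the pair $X,Y$, put $D=w$ if $W$ is also conditioned on, and $D=w+1/\beta$ otherwise. In both cases $0\le D-(1+\varepsilon^2\alpha_2)\le2\varepsilon^2$. With $g=\varepsilon^2\alpha_2/(1+\varepsilon^2\alpha_2)$, the conditional variances of $U$ and $V$ are
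$$1+\alpha_1+\alpha_2-\frac{\varepsilon^2\alpha_2^2}{D}\ \ge\ 1+\frac g{\varepsilon^2},\qquad 1-\frac1D\ \le\ g+2\varepsilon^2.$$
Their ratio is at least $1/(2\varepsilon^2)$, so Lemma 1 gives $\rho>\tau$.

*Case 2: $S$ omits at least $k$ variables of type 1 and at least $k$ of type 2.* Then $\alpha_2\ge4\gamma$ and $\alpha_1\ge4\alpha_2/\tau^2$. Regressing $W$ on the independent variables $U$ and $V$ gives
$$1-\frac{w'}w=\frac1w\left(1+\frac{\varepsilon^2\alpha_2^2}{1+\alpha_1+\alpha_2}\right)\le\frac1{\varepsilon^2\alpha_2}+\frac{\alpha_2}{\alpha_1}\le\frac{\tau^2}2.$$
So (2) is again below $\tau^2$.

The omitted part of $C_1$ is independent of $S$ and $W$. The conditional variance of $U$ is therefore at least $\alpha_1>1/\varepsilon^2$, while that of $V$ is at most 1. Lemma 1 gives $\rho>\tau$ for $X,Y$.

Now assign the types independently and uniformly, and fix $S$. If neither case holds, then for $l=1$ or $l=2$ fewer than $2k$ variables are either of type 3 inside $S$ or of type $l$ outside $S$. That count is binomial with parameters $m$ and $1/3$. The probability that neither case holds is thus at most
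$$2\binom m{\le2k}(2/3)^m=(2/3)^{m-o(m)}.$$
If the search performs fewer tests on the lone pair than the reciprocal of this number, some assignment of types puts all of them in Case 1 or Case 2. Lemma 3 then contradicts consistency. ∎

### A4 Proof of Theorem 3

Use the networks of Section A2 with $t=\sqrt{\mu/m}$, where $\mu>0$ is small. Condition on any set $S$ of $Z$ variables, and write $b=\operatorname{Var}(V\mid S)$. By (1), $b=1+O(\mu)$, and $X$ and $Y$ have variances $2+O(\mu)$ and covariance $O(\mu)$.

A parent outside $S$ has variance 1 and covariance $t$ with each of $X$ and $Y$. A child outside $S$ has variance $1+t^2b$ and covariances $\pm tb$ with them. Two $Z$ variables outside $S$ have covariance $0$ or $t^2b$.

We can condition further on $X$ or $Y$ using
$$\rho_{12\mid3}=\frac{\rho_{12}-\rho_{13}\rho_{23}}{\sqrt{(1-\rho_{13}^2)(1-\rho_{23}^2)}}.$$
It follows that under every conditioning set, adjacent pairs have $|\rho|=(1+O(\mu))\,t/\sqrt2$ and pairs of $Z$ variables have $|\rho|=O(t^2)$. The constants are absolute.

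Put $\tau=(1+\eta)^{1/2}t/\sqrt2$ and $\tau'=\tau/(1+\eta)$. Fix $\mu$ so small that adjacent pairs always have $\tau'<|\rho|<\tau$. By correctness, the output at $\tau'$ omits $X-Y$.

For large $m$, the verdicts at $\tau$ are those of a lone pair, except possibly for tests of $X,Y$ with
$$|S\triangle P|\le\frac{2\tau}{(1-\tau)t^2}=O(\sqrt m).$$
If the search performed no such test on the lone pair, its output on this network at $\tau$ would be $X-Y$ alone, which is disjoint from its output at $\tau'$. The count in Section A2 therefore applies with $r=O(\sqrt m)$, and $\binom m{\le r}=2^{O(\sqrt m\log m)}$. ∎

## Supplementary Material B

### B1 Encoding a Directed Graph

Let $G$ be a directed graph on $\{0,\dots,q\}$, without loops or repeated arcs, and with at least $q\ge1$ arcs. A *Hamiltonian path* means the arc set of a directed path from $0$ to $q$ through all vertices. Put $Q=q+1$.

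Fix $\delta$. Choose integers $1/\varepsilon$ and $N$, polynomially bounded in $q$, with
$$\varepsilon^{-2}Q^{-7}>2/\delta,\qquad N\ge3/(\varepsilon\delta)^2.$$
Take independent standard normals $x_0,\dots,x_q$, $v$, $\xi_0$ and $\xi_{e,i}$. For each arc $e=(a,b)$ define
$$s_e=x_b-x_a-v,\qquad Z_{e,i}=s_e+\varepsilon\sqrt N\,\xi_{e,i}\quad(i=1,\dots,N).$$
We call the $Z_{e,i}$ the *copies* of $e$. Their average $H_e$ is $s_e$ plus independent noise of variance $\varepsilon^2$. Finally put
$$L=x_q-x_0-qv,\qquad U=L/\varepsilon+\sigma\xi_0,\qquad V=Q^2v,$$
with $\sigma$ chosen below. The measured variables are $X$, $Y$ and all the copies.

We will use one lower bound on variances repeatedly. Suppose $g$ assigns values to $(x_0,\dots,x_q,v)$ with $|x_a|\le q$ and $|v|\le1$, and makes $s_e=0$ for all $e$ in a set $S$ of arcs. The component of the random vector $(x,v)$ along $g$ is independent of the orthogonal component and of $H_S$. Since $\|g\|^2\le Q^3$, every linear form $F$ in $(x,v)$ satisfies
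$$\operatorname{Var}(F\mid H_S)\ge F(g)^2/Q^3.\tag{3}$$

Let $P$ be a Hamiltonian path. The sum $\sum_{e\in P}H_e$ is $L$ plus noise of variance $q\varepsilon^2$, so $\operatorname{Var}(L/\varepsilon\mid H_P)\le q$. Applying (3) with $v=1$ and $x_a$ equal to the position of $a$ on $P$ gives $\operatorname{Var}(V\mid H_P)\ge Q$. Define
$$\sigma^2=\operatorname{Var}(V\mid H_P)-\operatorname{Var}(L/\varepsilon\mid H_P)\ \ge\ 1.$$
Since $x_1,\dots,x_{q-1}$ are exchangeable, this rational number is the same for every $P$. We compute it from the path $0\to1\to\dots\to q$, whether or not that path lies in $G$.

**Lemma 4.** *The ratio $\operatorname{Var}(U\mid H_S)/\operatorname{Var}(V\mid H_S)$ equals 1 if $S$ is a Hamiltonian path, and exceeds $2/\delta$ for every other set $S$ of arcs.*

*Proof.* The first claim is the definition of $\sigma$. For the second we use the standard potential argument for gain graphs (Zaslavsky, 1989).

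Regard $S$ as an undirected multigraph. The *net length* of a walk is the number of arcs it traverses forward minus the number it traverses backward.

Suppose some cycle has net length $j\ne0$. The signed sum of its at most $Q$ variables $H_e$ is $-jv$ plus noise of variance at most $Q\varepsilon^2$. Hence $\operatorname{Var}(V\mid H_S)\le\varepsilon^2Q^5$. Also $\operatorname{Var}(U\mid H_S)\ge\sigma^2\ge1$, so the ratio exceeds $2/\delta$.

Suppose instead that every cycle has net length zero. We find $g$ as in (3) with $L(g)$ a nonzero integer.

- If $0$ and $q$ are in different components, take $v=0$ and let $x$ be the indicator of the component of $q$. Then $L(g)=1$.
- Otherwise choose a root in each component, with $0$ among the roots. Take $v=1$ and let $x_a$ be the net length of a path from its root to $a$. Then $s_e=0$ on $S$ and $L(g)=x_q-q$.

In the second case, suppose $x_q=q$. A simple path from $0$ to $q$ then consists of $q$ forward arcs, so it is Hamiltonian, and $x$ numbers its vertices in order. Every arc of $S$ raises $x$ by one, so $S$ has no further arcs. This was excluded, and so $L(g)\ne0$.

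By (3), $\operatorname{Var}(U\mid H_S)\ge\varepsilon^{-2}Q^{-3}$. Since $\operatorname{Var}(V\mid H_S)\le Q^4$, the ratio exceeds $2/\delta$. ∎

**Lemma 5.** *The covariance matrix $\Sigma$ of the measured variables is rational and positive definite, and:*

1. *every partial correlation of a pair other than $X,Y$ is below $\delta$ in magnitude;*
2. *if $G$ has no Hamiltonian path, then $\rho(X,Y\mid T)>1-\delta$ for every $T$;*
3. *$\rho(X,Y\mid T)\ge0$, with equality exactly when $T$ is the set of all copies of the arcs of a Hamiltonian path.*

*Proof.* Rationality is clear. The matrix is positive definite because $V$ is nondegenerate and $U$ and each copy have private noise. Since $R^2(Z_{e,i})\le3/(3+\varepsilon^2N)<\delta^2$, Lemma 2 gives claim 1.

Let $T$ contain $n_e$ copies of $e$. If $n_e=N$, conditioning on them is equivalent to conditioning on $H_e$. If $0<n_e<N$, it is equivalent to conditioning on their average $H_e+\zeta_e$, where $\zeta_e$ is independent noise of variance $\varepsilon^2(N/n_e-1)$.

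For such an arc, let $\mathcal F$ denote whatever is conditioned on for the other arcs, and put $h=\operatorname{Var}(H_e\mid\mathcal F)>0$. The Gaussian conditioning formula gives, for both $U$ and $V$,
$$\operatorname{Var}(\cdot\mid\mathcal F,H_e+\zeta_e)=(1-\lambda)\operatorname{Var}(\cdot\mid\mathcal F)+\lambda\operatorname{Var}(\cdot\mid\mathcal F,H_e),\qquad\lambda=\frac h{h+\operatorname{Var}\zeta_e}\in(0,1).$$

Apply this to one arc at a time. The pair $(\operatorname{Var}(U\mid T),\operatorname{Var}(V\mid T))$ becomes a convex combination of the pairs in Lemma 4. The weight is positive on exactly those $S$ with
$$\{e:n_e=N\}\subseteq S\subseteq\{e:n_e>0\}.$$
Claim 2 and the inequality in claim 3 now follow from Lemmas 1 and 4.

Equality holds exactly when every such $S$ is a Hamiltonian path. Hamiltonian paths all have $q$ arcs, so in that case the two bounding sets coincide. ∎

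### B2 Making the Network Faithful

**Lemma 6.** *In polynomial time one can compute a matrix $M$ that has all the properties in Lemma 5 and in which no partial correlation of a pair other than $X,Y$ is zero.*

*Proof.* Let $\Sigma^\circ$ have unit diagonal and off-diagonal entries $\theta=1/(3p)$. Define $M(z)=(1-z)\Sigma+z\Sigma^\circ$, except that the entry for $X,Y$ is replaced by
$$f(z)=M(z)_{XT}\,M(z)_{TT}^{-1}\,M(z)_{TY},$$
where $T$ is the set of all copies of a Hamiltonian path.

As with $\sigma$, this rational function does not depend on the path, and we compute it from $0\to1\to\dots\to q$. Its denominator $\det M(z)_{TT}$ is positive on $[0,1]$. The choice of $\sigma$ gives $M(0)=\Sigma$. The choice of $f$ preserves the zeros in claim 3 for every $z$.

With $\ell=Nq$ we have $f(1)=\ell\theta^2/(1+(\ell-1)\theta)<\theta$. So all off-diagonal entries of $M(1)$ lie in $(0,\theta]$, and its eigenvalues are at least $1-p\theta$. In $M(1)$, every conditional covariance of a pair other than $X,Y$ is therefore at least
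$$\theta-\frac{p\theta^2}{1-p\theta}=\frac\theta2.$$
Hence none of the corresponding minors of $M(z)$ vanishes identically in $z$.

The remaining requirements are strict inequalities that hold at $z=0$. They are positive definiteness, claims 1 and 2, and positivity in claim 3 for the other sets $T$. Each is expressed by the signs of polynomials of degree at most two in the minors of $M(z)$.

Clear denominators in these expressions and in the minors above. We obtain nonzero integer polynomials in $z$. By expanding the determinants, their coefficients are all below $2^\kappa$ in magnitude, for a bound $\kappa\ge1$ that is polynomial in $q$ and can be fixed in advance.

Such a polynomial has no root in $(0,2^{-\kappa-1}]$, because its lowest-order term dominates there. So $M=M(2^{-\kappa-1})$ has the required properties. ∎

**Lemma 7.** *If $G$ has no Hamiltonian path, $M$ is a $\delta$-clear pair. If $G$ has exactly one, $M$ is the covariance matrix of a faithful acyclic network in which $X$ and $Y$ are not adjacent.*

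*Proof.* The first statement is claims 1 and 2. In the second case $M$ has exactly one vanishing partial correlation, $\rho(X,Y\mid T)$.

Order the variables with $T$ first, then $X$, then $Y$, then the rest, and regress each on its predecessors. A regression coefficient vanishes exactly when the corresponding partial correlation does. The resulting acyclic network is therefore complete except for the pair $X,Y$. The parents of $Y$ are $T$, so $T$ d-separates $X$ from $Y$, and the network is faithful. ∎

### B3 Proofs of Theorem 4 and Corollary 1

We use two known results.

- If a polynomial-time algorithm, possibly randomized with bounded error, distinguishes unsatisfiable formulas from those with exactly one satisfying assignment, then NP = RP. This is the theorem of Valiant & Vazirani (1986), combined with the standard fact that NP ⊆ BPP implies NP = RP.
- Satisfiability has a polynomial-time reduction to directed Hamiltonian cycle that preserves the number of solutions (see MIT Hardness Group, 2024).

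Splitting one vertex into a source $0$ and a sink $q$ turns Hamiltonian cycles bijectively into Hamiltonian paths. Graphs with fewer than $q$ arcs have none. It therefore suffices to distinguish graphs $G$ as in Section B1 with no Hamiltonian path from those with exactly one.

*Proof of Theorem 4.* Compute $M$ and run the search at $\tau$, stopping it when its polynomial time bound is reached.

If $G$ has no Hamiltonian path, $M$ is a $\delta$-clear pair, and the search returns the single edge $X-Y$ in time. If $G$ has exactly one, the search cannot return that output. Overlap would put $X-Y$ in its output at every lower threshold, contrary to consistency and Lemma 7. The two cases are thus distinguished in polynomial time. ∎

*Proof of Corollary 1.* Take $\delta=0.01$. A polynomial-time test reads polynomially many digits of its samples. Those digits of samples from $\mathcal N(0,M)$ can be simulated in polynomial time with negligible total variation error. By Lemma 7, the test then distinguishes the two cases with bounded error, so NP = RP.

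For the last statement, take $n\ge Cp$ samples, with $C$ a large absolute constant. With probability at least $2/3$, the sample covariance satisfies $0.9\,\Sigma\preceq\hat\Sigma\preceq1.1\,\Sigma$ (Vershynin, 2018, Theorem 4.6.1). Schur complements are monotone, so the same bounds hold simultaneously for all conditional covariance matrices of $(X,Y)$.

On that event, a partial correlation above 0.99 has sample value at least $0.89/1.1$. A zero partial correlation has sample value at most $0.1/0.9$ in magnitude. The test that declares adjacency when all $2^{p-2}$ sample partial correlations of $X,Y$ exceed $1/2$ therefore has both properties. ∎
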